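\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Cantor}{2^{\Nat}}
\newcommand{\cat}{{}^\frown}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\qinit}{q_{\mathrm{init}}}
\newcommand{\qerr}{q_{\mathrm{err}}}
\newcommand{\tup}[1]{\langle #1 \rangle}

\begin{document}
\title{Satisfiability in the Universal Fragment of Linear Real Arithmetic with Measurable Predicates is $\Sigma^1_1$-Complete}
\author{Claude}
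\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satisfiability of universal sentences of linear real arithmetic with uninterpreted predicate symbols, and no other uninterpreted symbols, is $\Pi^0_1$-complete.
We ask what happens if the predicates have to be Lebesgue measurable, and show that the problem becomes $\Sigma^1_1$-complete.
It is also $\Sigma^1_1$-complete for predicates with the Baire property, and it is $\Sigma^1_2$-complete for Borel predicates.
The upper bounds hold for any number of variables and for predicates of any arity.
The lower bounds need only one variable and one unary predicate, and they persist for sentences that are known to be satisfiable in the ordinary sense.

We also determine the expressive power of the fragment.
Up to null sets, the classes of subsets of $[0,1)$ that a unary predicate traces out in the measurable models of a universal sentence are exactly the $\Sigma^1_1$ classes.

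Finally, we discuss consequences for automated reasoning.
In particular, if ZF is consistent, then ZF with dependent choice does not prove that the unsatisfiable universal sentences over the reals are recursively enumerable.
\end{abstract}

\section{Introduction}

Linear arithmetic is decidable over the natural numbers and over the reals, and in both cases one uninterpreted unary predicate destroys decidability.
In 1991 Halpern \cite{Halpern} proved that over the natural numbers the resulting satisfiability problem is $\Sigma^1_1$-complete.
In 2017 Horbach, Voigt, and Weidenbach \cite{HVW} studied how the degree of unsolvability depends on the quantifier prefix.
Over either domain, one $\forall\exists$ alternation makes satisfiability $\Sigma^1_1$-hard.
For purely universal sentences the problem is still undecidable, but it is only $\Pi^0_1$-complete, because hierarchic superposition \cite{BGW} refutes every unsatisfiable sentence.
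In 2023 Boigelot, Fontaine, and Vergain \cite{BFV} showed that over the reals difference constraints suffice for undecidability, if quantifiers may alternate.

All these results let a predicate denote an arbitrary set.
Over the reals this is a generous convention.
A predicate that describes a signal or a region of a state space is expected to be at least measurable, and the failure of all refutation attempts does not promise such a model.
The convention is known to matter for the monadic theory of the real order.
That theory is undecidable \cite{Shelah75, GS}, but Manthe \cite{Manthe} proved in 2024 that it becomes decidable when the quantifiers range over Borel sets.

In the present paper we ask \emph{which universal sentences of linear real arithmetic have a measurable model}.
To our knowledge, this question has not been considered before.
It turns out that here regularity makes the problem harder.
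The existence of a Lebesgue measurable model is $\Sigma^1_1$-complete, and so is the existence of a model with the Baire property (Theorem~\ref{thm:measurable}).
The existence of a Borel model is $\Sigma^1_2$-complete (Theorem~\ref{thm:borel}).
The upper bounds apply to all universal sentences whose only uninterpreted symbols are predicates.
The lower bounds apply already to satisfiable sentences with a single variable $x$ whose atoms are $x<0$, $x<1$, $P(x+b)$, and $P(2x+b)$ for natural numbers $b$.
We call sentences of this shape \emph{simple}.

The completeness result for measurable models has a counterpart in terms of definability.
Consider the sets $P \cap [0,1)$ that occur in the measurable models of a universal sentence, up to null sets.
The classes obtained in this way are exactly the $\Sigma^1_1$ classes, and each of them is obtained from a simple sentence (Theorem~\ref{thm:trace}).
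In this sense further variables and predicates add no expressive power.

The closest earlier work belongs to descriptive combinatorics.
Constraint systems that have solutions but no measurable ones are well known, see for example Shelah and Soifer \cite{SS} and, for general constraint languages, Tardif \cite{Tardif}.
Berlow, Bernshteyn, Lyons, and Weilacher \cite{BBLW} separated measurable from Baire measurable solvability for local problems on grids.
Bernshteyn \cite{Bernshteyn} showed that, apart from a trivial case, the coloring problems that have a Baire measurable solution on a given free action of a countable group form a complete analytic set.
Todor\v{c}evi\'c and Vidny\'anszky \cite{TV} showed that Borel $3$-colorability is $\boldsymbol{\Sigma}^1_2$-complete, and Adams and Kechris \cite{AK} had proved the same for the existence of Borel uniformizations.
In these three completeness results an instance is an infinite object, such as an arbitrary closed set.
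Our instances are finite formulas, and the only operations available in the hard ones are $x \mapsto x+1$ and $x \mapsto 2x$.

Several of our tools are borrowed.
Storing a tape in the digits of real numbers is a familiar device \cite{Moore}, and so is enforcing an enumerable list of forbidden patterns by finitely many rules \cite{Hochman}.
The use of delimiters to fit everything into one predicate follows \cite{HVW}.
The combination of Lebesgue density and compactness in Lemma~\ref{lem:repair} appears in Petrov's removal lemma \cite{Petrov}, and we adapt it to linear constraints.
Lemma~\ref{lem:trees} is an effective form of the theorem of Adams and Kechris.

Section~\ref{sec:prelim} fixes the notation.
In Section~\ref{sec:encoding} we translate enumerable sets of patterns into simple sentences.
Section~\ref{sec:measurable} treats measure and category, and Section~\ref{sec:borel} treats Borel models.
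In Section~\ref{sec:relevance} we draw conclusions for deductive calculi and describe two fragments in which regularity makes no difference.

\section{Preliminaries}\label{sec:prelim}

\subsection{The universal fragment of linear real arithmetic}

We consider first-order formulas with equality over the signature $\tup{0,1,+,<}$, extended by uninterpreted predicate symbols of positive arity.
There are no uninterpreted function or constant symbols.
A sentence is \emph{universal} if it has the form $\forall \bar x.\, \theta(\bar x)$ with quantifier-free $\theta$.
It is \emph{simple} if it has the form $\forall x.\, \theta(x)$, where $\theta$ is a Boolean combination of atoms
\[ x<0, \qquad x<1, \qquad P(x+b), \qquad P(2x+b) \qquad\qquad (b \in \Nat) \]
for one fixed unary symbol $P$.

An interpretation $\cI$ has the domain $\Real$ with its standard arithmetic and assigns a set $Q^\cI \subseteq \Real^k$ to every $k$-ary symbol $Q$ of the sentence at hand.
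We call $\cI$ \emph{measurable}, \emph{Baire}, or \emph{Borel} if all these sets are Lebesgue measurable, have the Baire property, or are Borel, respectively.
The notion of a model is the usual one: $\theta$ has to hold at every point.
For simple sentences we identify $\cI$ with the set $P^\cI$.
We work in ZFC, except in Section~\ref{sec:choice}.

\subsection{Tools from descriptive set theory}\label{sec:tools}

The classes $\Pi^0_n$ and $\Sigma^1_n$ are the parameter-free ones, and completeness refers to computable many-one reductions \cite{Rogers}.
The true $\Sigma^1_n$ statements of second-order arithmetic form a $\Sigma^1_n$-complete set.
We write $w|n$ for the first $n$ digits $w(0) \ldots w(n-1)$ of a sequence $w \in \Cantor$, and $\tup{\xi,\eta}$ for the sequence that has $\xi$ in its even and $\eta$ in its odd positions.
The following standard normal forms can be obtained effectively.
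\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} A $\Sigma^1_1$ statement says that some arithmetical set $G \subseteq \Cantor$ is nonempty.
\item\label{N2} A $\Sigma^1_2$ statement says that $T_a$ is well founded for some $a \in \Cantor$, where $T_a$ is a tree on $\Nat$ that is uniformly computable from $a$.
\item\label{N3} An arithmetical condition on $w$ is equivalent to $\exists v \in \Cantor.\, \gamma(w,v)$ with a $\Pi^0_2$ condition $\gamma$, and the witness $v$ can be chosen as a Borel function of $w$.
Indeed, let $v$ list the truth values of all subformulas at all numerical arguments.
\item\label{N4} A $\Pi^0_2$ condition on $w$ has the form $\forall k \exists n.\, R(k, w|n)$, where $R$ is decidable and remains true when $n$ increases.
\end{enumerate}
The last two statements apply equally to conditions on several sequences.

We write $\lambda$ both for Lebesgue measure and for the coin-tossing measure on $\Cantor$.
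For $F \subseteq \Cantor \times \Cantor$ let $F_\xi := \{w \mid (\xi,w) \in F\}$.
A \emph{selector for $F$ on $D$} is a function $f$ with $f(\xi) \in F_\xi$ for all $\xi \in D$.
If $D$ is not mentioned, then $D = \Cantor$.

\begin{proposition}[see Sections 8, 17, 18, 21, 27, and 35 of \cite{Kechris}]\label{prop:facts}~
\begin{enumerate}[label=(\roman*)]
\item\label{F1} (Zero-one laws.) A subset of $\Cantor$ that is measurable (has the Baire property) and is invariant under changing single digits is null or conull (meager or comeager).
\item\label{F2} (Fubini, Kuratowski--Ulam.) If $F$ is measurable (has the Baire property), then the same holds for $F_\xi$ for all $\xi$ outside a null (meager) set.
\item\label{F3} If $F$ is Borel, then $\xi \mapsto \lambda(F_\xi)$ is a Borel function.
\item\label{F4} (Consequence of Jankov--von Neumann.) If $F$ is Borel and $F_\xi \neq \emptyset$ for all $\xi$ outside a null (meager) set, then $F$ has a Borel selector on a conull (comeager) Borel set.
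\item\label{F5} There are two disjoint coanalytic subsets of $\Nat^\Nat$ that no Borel set separates. Every coanalytic subset of $\Nat^\Nat$ is the preimage of the set of well-founded trees under a continuous map.
\end{enumerate}
\end{proposition}

\subsection{Parity functions}

We identify $Z := [0,1)$, via binary expansions, with the set of sequences in $\Cantor$ that contain infinitely many zeros.
This omits countably many sequences and respects Borel sets, measure, and category.
For $z \in Z$ and a finite binary word $u$, the concatenation $u \cat z$ lies in $Z$.
In particular, $d \cat z = (d+z)/2$ for a digit $d$.
By $z^{(n)}$ we denote the result of flipping the digit $z(n)$.
For a function $c : Z \to \{0,1\}$ we set
\[ \partial_n c := \{ z \in Z \mid c(z^{(n)}) \neq c(z) \} ~.\]
The following lemma is classical.

\begin{lemma}\label{lem:parity}~
\begin{enumerate}[label=(\alph*)]
\item There is a function $\pi : Z \to \{0,1\}$ with $\partial_n \pi = Z$ for all $n$.
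\item If $c$ is measurable, then $\lambda(\partial_n c) \to 0$. In particular, $\bigcap_n \partial_n c$ is null.
\item If $c$ has the Baire property, then $\bigcap_n \partial_n c$ is meager.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Call two sequences equivalent if they differ in finitely many digits, and choose a representative of every class.
Let $\pi(z)$ be the parity of the number of digits in which $z$ differs from its representative.

(b) Outside a set of measure at most $\varepsilon$, the function $c$ agrees with a function of finitely many digits.
Flips preserve measure, so $\lambda(\partial_n c) \leq 2\varepsilon$ for all large $n$.

(c) The restriction of $c$ to some comeager set is continuous, and we may shrink this set so that it is invariant under all flips.
For each of its points $z$ we have $z^{(n)} \to z$, and thus $z \notin \partial_n c$ for large $n$.
\end{proof}

\section{Encoding an enumerable set of forbidden patterns}\label{sec:encoding}

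A \emph{labeling} is a sequence $\Lambda = (\Lambda_m)_{m \in \Nat}$ of functions $Z \to \{0,1\}$, which we also regard as subsets of $Z$.
It is measurable, Baire, or Borel if all $\Lambda_m$ are.
A \emph{pattern} is a finite set of triples $(m,u,b)$, where $m \in \Nat$, $u$ is a finite binary word, and $b \in \{0,1\}$.
The pattern \emph{occurs at} $z \in Z$ if $\Lambda_m(u \cat z) = b$ for each of its triples.
A labeling is a \emph{solution} of a set $\Gamma$ of patterns if no member of $\Gamma$ occurs at any point.

Our aim in this section is to turn a recursively enumerable set $\Gamma$ into a simple sentence whose models represent the solutions of $\Gamma$.

\subsection{Informal description of the encoding}

We first pack a labeling into two \emph{oracles} $X_0, X_1 : Z \to \{0,1\}$ by setting
\[ X_0(z) := \Lambda_0(z) \qquad\text{and}\qquad X_1(1^m 0 \cat z) := \Lambda_{m+1}(z) ~.\]
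Every element of $Z$ has exactly one representation $1^m 0 \cat z$.
Hence, this is a bijection between labelings and pairs of oracles, and it preserves each of the three regularity properties in both directions.

A nondeterministic machine searches for occurrences of patterns.
Its configurations are triples $\tup{q,n,z}$ consisting of a state $q$, a number $n \in \Nat$, and a point $z \in Z$.
We read the binary expansion of $n+z$ as a tape whose head sits at the binary point.
The program is a finite set of instructions of the following kinds, where $d,e,i,b \in \{0,1\}$:
\begin{center}
\begin{tabular}{ll}
\texttt{right}$(q,d,e,q')$ & leads from $\tup{q,\,n,\,d \cat z}$ to $\tup{q',\,2n+e,\,z}$; \\[0.5ex]
\texttt{left}$(q,d,e,q')$ & leads from $\tup{q,\,2n+e,\,z}$ to $\tup{q',\,n,\,d \cat z}$; \\[0.5ex]
\texttt{test}$(q,i,b,q')$ & leads from $\tup{q,n,z}$ to $\tup{q',n,z}$, provided that $X_i(z) = b$.
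\end{tabular}
\end{center}
The first two kinds read and overwrite the cell that the head crosses.
They therefore provide the moves of a Turing machine with a binary tape.

\begin{lemma}\label{lem:machine}
From an enumeration procedure for $\Gamma$ one can compute a machine $\cM$ with states $\qinit$ and $\qerr$ that has the following property for every labeling and every $z \in Z$.
The state $\qerr$ is reachable from $\tup{\qinit,0,z}$ if and only if some pattern of $\Gamma$ occurs at $z$.
\end{lemma}
\begin{proof}
The machine never enters the cells occupied by $z$.
Immediately to their left it keeps a finite word $v$, initially empty, and immediately to the left of $v$ it keeps a work area.
The work area is written in a block code with end markers, so the machine can carry out any computation there and can find its right end.
By shifting the work area one cell to the left, the machine can prepend a digit to $v$.
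By shifting it one cell to the right, it can delete the first digit of $v$.

The machine runs the enumeration and nondeterministically stops at some pattern.
It then processes each triple $(m,u,b)$ of this pattern as follows.
If $m = 0$, it builds $v := u$ and puts $i := 0$.
Otherwise it builds $v := 1^{m-1}0u$ and puts $i := 1$.
It places the head between the work area and $v$ and executes a test for $X_i(v \cat z) = b$, that is, for $\Lambda_m(u \cat z) = b$.
Afterwards it deletes $v$, whose length it knows from the triple.
It enters $\qerr$ exactly when all the tests have been passed.
\end{proof}

Number the states of $\cM$ as $2, \ldots, N-1$ and let $M := 2N+3$.
We divide the nonnegative reals into blocks of length $M$.
For $n \in \Nat$ and $z \in Z$, the truth values of $P$ at the points $Mn+j+z$ are to look as follows:
\[
\begin{array}{r|cccccccccccc}
j & 0 & 1 & 2 & 3 & 4 & 5 & \ldots & 2N-2 & 2N-1 & 2N & 2N+1 & 2N+2 \\ \hline
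P & X_0(z) & 0 & X_1(z) & 0 & r_2 & 0 & \ldots & r_{N-1} & 0 & 1 & 1 & 0
\end{array}
\]
The bit $r_q$ marks the configuration $\tup{q,n,z}$ as reachable.
The string $11$ occurs once per block and serves as a delimiter.
Doubling a position moves one digit from $z$ to $n$, which is just what a step of the head does.

\subsection{Formal encoding of the machine}

Let $J := \{1,3,\ldots,2N-1\} \cup \{2N+2\}$. We abbreviate
\[ \psi(t) := P(t+2N) \wedge P(t+2N+1) \qquad\text{and}\qquad \chi_j(t) := P(t+2j) ~.\]
The following formulas set up the blocks, the initial configurations, and the oracles, and they exclude the error state:
\begin{align}
x<1 \;&\longrightarrow\; \psi(x) \wedge \chi_{\qinit}(x) \label{f:init}\\
\psi(x) \;&\longrightarrow\; \psi(x+M) \wedge \textstyle\bigwedge_{j \in J} \neg P(x+j) \label{f:frame}\\
\psi(x) \;&\longrightarrow\; \bigl(\chi_0(x) \leftrightarrow \chi_0(x+M)\bigr) \wedge \bigl(\chi_1(x) \leftrightarrow \chi_1(x+M)\bigr) \label{f:oracle}\\
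\psi(x) \;&\longrightarrow\; \neg\chi_{\qerr}(x) ~. \label{f:err}
\end{align}
Instructions \texttt{right}$(q,d,e,q')$, \texttt{left}$(q,d,e,q')$, and \texttt{test}$(q,i,1,q')$ are encoded, respectively, by
\begin{align}
\psi(x) \wedge \psi(2x+M-d) \wedge \chi_q(x) \;&\longrightarrow\; \chi_{q'}(2x+Me-d) \label{f:right}\\
\psi(x) \wedge \psi(2x+M-d) \wedge \chi_q(2x+Me-d) \;&\longrightarrow\; \chi_{q'}(x) \label{f:left}\\
\psi(x) \wedge \chi_i(x) \wedge \chi_q(x) \;&\longrightarrow\; \chi_{q'}(x) ~. \label{f:test}
\end{align}
For \texttt{test}$(q,i,0,q')$ we negate $\chi_i(x)$ in (\ref{f:test}).
Since $q,q' \geq 2$, the constant summands in every argument of $P$ add up to a natural number, so subtraction is not needed.
Let $\theta_\cM$ be the conjunction of all these formulas. Then
\[ \varphi_\Gamma \;:=\; \forall x.\; \neg(x<0) \longrightarrow \theta_\cM(x) \]
is a simple sentence, and it can be computed from an enumeration procedure for $\Gamma$.

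\begin{lemma}\label{lem:simulation}
For every model $P$ of $\varphi_\Gamma$ there is a solution $\Lambda$ of $\Gamma$ with $\Lambda_0 = P \cap [0,1)$.
Conversely, for every solution $\Lambda$ there is a model $P$ with $P \cap [0,1) = \Lambda_0$.
In both directions, if the given object is measurable, Baire, or Borel, then so is the one obtained.
\end{lemma}
\begin{proof}
Call $P$ \emph{framed} if for all $n \in \Nat$, $z \in Z$, and $j \in J$ it satisfies $\psi(Mn+z)$ and $\neg P(Mn+j+z)$.
Every model is framed, by (\ref{f:init}), (\ref{f:frame}), and induction on $n$.
A framed set has two properties.
\begin{enumerate}[label=(\alph*)]
\item For $t \geq 0$, the formula $\psi(t)$ holds if and only if $\lfloor t \rfloor$ is divisible by $M$.
The reason is that $2N, 2N+1$ is the only pair of consecutive residues modulo $M$ that avoids $J$.
\item For $x \geq 0$, the formula $\psi(x) \wedge \psi(2x+M-d)$ holds if and only if $x = Mn + (d \cat z)$ for some $n$ and $z$. In this case $2x+Me-d = M(2n+e)+z$.
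This follows from (a), because $x = Mn + (d' \cat z)$ implies $2x = 2Mn+d'+z$.
\end{enumerate}
Call $\tup{q,n,z}$ \emph{marked} if its \emph{position} $Mn+2q+z$ lies in $P$.
For framed $P$, Formula~(\ref{f:frame}) holds, and Formula~(\ref{f:oracle}) says that for $i \in \{0,1\}$ the truth value of $P(Mn+2i+z)$ does not depend on $n$.
Denote this value by $X_i(z)$.
By (a) and (b), Formulas~(\ref{f:right})--(\ref{f:test}) then say exactly that the marked configurations are closed under the instructions of $\cM$ with these oracles.
Formulas~(\ref{f:init}) and (\ref{f:err}) say that all configurations $\tup{\qinit,0,z}$ are marked and that no configuration with state $\qerr$ is.

Consequently, a model yields oracles for which $\qerr$ is unreachable, and hence a solution by Lemma~\ref{lem:machine}.
The oracles are translates of $P \cap [0,1)$ and $P \cap [2,3)$, so they inherit the regularity of $P$.

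Conversely, given a solution, let $P \subseteq [0,\infty)$ be the framed set that stores its oracles in every block and marks exactly the reachable configurations.
By Lemma~\ref{lem:machine} and the above description, $P$ is a model.
To see that regularity is preserved, consider the positions of the configurations reached by one fixed finite sequence of instructions.
This set arises from the interval $[2\qinit, 2\qinit+1)$ in finitely many steps.
Each step first intersects with a countable union of intervals, or of translates of $X_i$ or of $Z \setminus X_i$, and then applies an invertible affine map.
Each of the three classes of sets is a $\sigma$-algebra that is invariant under such maps, and there are only countably many sequences of instructions.
\end{proof}

We shall describe sets of patterns by \emph{rules} of the following form, where the word $u$ is longer than $n$: if $z$ begins with $u$ and finitely many labels have prescribed values at $z$, then $z \in \partial_n \Lambda_m$ (alternatively, $z \notin \partial_n \Lambda_m$).
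Such a rule forbids two patterns.
Each of them consists of the prescribed values at $u$ and of one offending pair of values of $\Lambda_m$ at $u$ and $u^{(n)}$.
Hence, Lemma~\ref{lem:simulation} applies to every recursively enumerable set of rules.

\section{Measurability leads to $\Sigma^1_1$-completeness}\label{sec:measurable}

\subsection{Simulating existential quantifiers}

A rule cannot demand that a search terminates.
It can demand, however, that a label changes with the $n$-th digit whenever the search is still running at time $n$.
If the search terminates, the parity of finitely many digits meets this demand.
Otherwise a function like $\pi$ is needed, which exists but is not measurable.
Measurability thus takes over the role of the existential quantifier in the recurrence condition of \cite{HVW}.

\begin{lemma}\label{lem:selection}
From a definition of an arithmetical set $F \subseteq \Cantor \times \Cantor$ one can compute a satisfiable simple sentence $\varphi_F$ such that
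\begin{enumerate}[label=(\alph*)]
\item $\varphi_F$ has a measurable model if and only if $\{\xi \mid F_\xi = \emptyset\}$ is null,
\item $\varphi_F$ has a Baire model if and only if $\{\xi \mid F_\xi = \emptyset\}$ is meager,
\item $\varphi_F$ has a Borel model if and only if $F$ has a Borel selector.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding the witness from \ref{N3} to the second coordinate of $F$ changes neither the set of $\xi$ with $F_\xi = \emptyset$ nor the existence of a Borel selector.
By \ref{N4} we may therefore assume
\[ (\xi,w) \in F \quad\Longleftrightarrow\quad \forall k \exists n.\; R(k,\, \xi|n,\, w|n) ~,\]
where $R$ is decidable and remains true when $n$ increases.
We name the labels $W_0, W_1, \ldots$ and $C_0, C_1, \ldots$, and write $W(z)$ for the sequence $W_0(z) W_1(z) \ldots$
For all $i,k,n$ and all $z = \tup{\xi,\eta} \in Z$ we require
\begin{align}
& z \notin \partial_{2n+1} W_i ~, \label{r:inv}\\
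& \neg R(k,\, \xi|n,\, W(z)|n) \;\Longrightarrow\; z \in \partial_{2n+1} C_k ~. \label{r:flip}
\end{align}
Splitting into cases according to $z|(2n+2)$ and $W(z)|n$ turns these requirements into an enumerable set of rules.
Let $\varphi_F$ be the corresponding sentence.
By Lemma~\ref{lem:simulation} it suffices to argue about solutions.

\emph{From selectors to solutions.}
Let $f$ be a Borel selector for $F$ on a Borel set $D$.
For $\xi \in D$ let $n_k(\xi)$ be the least $n$ with $R(k, \xi|n, f(\xi)|n)$.
For $z = \tup{\xi,\eta}$ define
\begin{align*}
W(z) &:= f(\xi), & C_k(z) &:= \textstyle\sum_{j < n_k(\xi)} \eta(j) \bmod 2 && \text{if } \xi \in D, \\
W(z) &:= 000\ldots, & C_k(z) &:= \pi(z) && \text{if } \xi \notin D.
\end{align*}
Flipping the digit $2n+1$ of $z$ changes $\eta(n)$ and leaves $\xi$ alone, so (\ref{r:inv}) holds.
For $\xi \in D$, the premise of (\ref{r:flip}) implies $n < n_k(\xi)$, which gives the conclusion.
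For $\xi \notin D$, the conclusion always holds.
We have thus defined a solution.

The choice $D = \emptyset$ shows that $\varphi_F$ is satisfiable.
If $D = \Cantor$, the solution is Borel.
If $D$ is conull (comeager), the solution agrees with a Borel labeling outside a null (meager) set and is therefore measurable (Baire).
Together with Proposition~\ref{prop:facts}\ref{F4}, this proves the three implications from right to left.

\emph{From solutions to selectors.}
Take a solution and a sequence $\xi$ for which all the functions $\eta \mapsto W_i(\tup{\xi,\eta})$ and $c_k : \eta \mapsto C_k(\tup{\xi,\eta})$ on $Z$ are measurable.
By (\ref{r:inv}) and the zero-one law, there is a sequence $f(\xi)$ with $W(\tup{\xi,\eta}) = f(\xi)$ for almost all $\eta$.
Suppose $f(\xi) \notin F_\xi$.
Then there is some $k$ such that $R(k, \xi|n, f(\xi)|n)$ fails for all $n$.
By (\ref{r:flip}), almost every $\eta$ lies in $\bigcap_n \partial_n c_k$, contrary to Lemma~\ref{lem:parity}(b).
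Hence, $f(\xi) \in F_\xi$.

For a measurable solution this argument applies to almost all $\xi$, by Proposition~\ref{prop:facts}\ref{F2}. This proves (a).
The same argument with category in place of measure, using Lemma~\ref{lem:parity}(c), proves (b).
For a Borel solution the argument applies to every $\xi$.
The $i$-th digit of $f(\xi)$ equals $\lambda(\{\eta \in Z \mid W_i(\tup{\xi,\eta}) = 1\})$, so $f$ is Borel by Proposition~\ref{prop:facts}\ref{F3}. This proves (c).
\end{proof}

\subsection{Repairing an interpretation on a negligible set}

The obvious way of saying that a measurable model exists quantifies over sets of reals.
A measurable set can be coded by a sequence of integers only up to a null set, and null sets cannot simply be ignored: the encoding in \cite{HVW} takes place entirely within the integers.
We therefore characterize the interpretations that can be turned into models by changes on null sets.

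Fix an arbitrary universal sentence $\varphi = \forall \bar x.\, \theta(\bar x)$ with $r$ variables.
An \emph{affine literal} on $\Real^d$ has the form $Q(\ell(u))$ or $\neg Q(\ell(u))$, where $Q$ is a $k$-ary uninterpreted symbol and $\ell : \Real^d \to \Real^k$ is a \emph{surjective} affine map with rational coefficients.
By a \emph{box} we mean a product of nonempty bounded open intervals with rational endpoints.
An \emph{obstruction} consists of a box $U \subseteq \Real^d$, affine literals $L_1, \ldots, L_s$ with $s \geq 0$, and rational affine maps $g_1, \ldots, g_p : \Real^d \to \Real^r$ such that
\begin{equation}\label{eq:obstruction}
L_1(u) \wedge \ldots \wedge L_s(u) \;\wedge\; \theta(g_1(u)) \wedge \ldots \wedge \theta(g_p(u))
\end{equation}
is false for every $u \in U$ under every interpretation.

It is decidable whether given data form an obstruction.
For fixed $u$, Formula~(\ref{eq:obstruction}) is satisfiable if and only if it can be made true by assigning truth values to its finitely many uninterpreted atoms, where atoms with the same symbol and equal arguments must receive the same value.
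This is a quantifier-free condition on $u$ in linear arithmetic.

For an obstruction and an interpretation $\cI$ we define
\[ V(\cI) := \{ u \in U \mid \cI \models L_1(u) \wedge \ldots \wedge L_s(u) \} ~.\]

\begin{lemma}\label{lem:repair}
Let $\cI$ be a measurable (Baire) interpretation. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some model of $\varphi$ differs from $\cI$ only on null (meager) sets.
\item For every obstruction, $V(\cI)$ is null (meager).
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cJ$ be a model as in (a). Then $V(\cJ) = \emptyset$.
Hence, $V(\cI)$ is covered by finitely many sets $\ell^{-1}(Q^\cI \sd Q^\cJ)$.
After an invertible affine change of coordinates, a surjective affine map is a projection.
These sets are therefore null (meager), and (b) follows.

Now assume (b). We treat measure first.
Call $a \in \Real^k$ \emph{generic} if $1, a_1, \ldots, a_k$ are linearly independent over $\Rat$.
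The other points lie in countably many hyperplanes.
Let $\Delta$ be the set of the following ground literals with generic $a$: the literal $Q(a)$ if $Q^\cI$ has density $1$ at $a$, and the literal $\neg Q(a)$ if the complement of $Q^\cI$ has density $1$ at $a$.
By Lebesgue's density theorem, every interpretation that satisfies $\Delta$ differs from $\cI$ only on null sets.
It thus suffices to satisfy $\Delta$ together with all instances $\theta(b)$ for $b \in \Real^r$.

Suppose this is impossible.
By propositional compactness, finitely many literals from $\Delta$, with argument tuples $a^1, \ldots, a^s$, contradict finitely many instances $\theta(b^1), \ldots, \theta(b^p)$.
Choose $d \geq 1$ and a generic point $u^* \in \Real^d$ such that all coordinates of these tuples lie in the rational span of $1, u^*_1, \ldots, u^*_d$.
Write $a^j = \ell_j(u^*)$ and $b^i = g_i(u^*)$ with rational affine maps $\ell_j$ and $g_i$.
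Every $\ell_j$ is surjective, since otherwise its image, and with it $a^j$, would lie in a rational hyperplane.
We obtain a formula of the shape (\ref{eq:obstruction}) that is unsatisfiable at $u^*$.

Whether this formula is satisfiable at $u$ depends only on the signs of finitely many rational affine functions of $u$.
These are the differences between the two sides of its arithmetic atoms and the differences between corresponding arguments of its uninterpreted atoms.
As $u^*$ is generic, each of them is either identically zero or nonzero at $u^*$.
The signs are therefore constant on some box $U \ni u^*$, and we have found an obstruction.

By the definition of $\Delta$ and the surjectivity of $\ell_j$, each of the sets $\{u \mid \cI \models L_j(u)\}$ has density $1$ at $u^*$.
So does $V(\cI)$, which contradicts (b).

For category, replace ``has density $1$ at'' by ``is comeager in a neighborhood of'' throughout.
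The density theorem is replaced by the fact that $Q^\cI$ differs by a meager set from an open set, whose boundary is nowhere dense.
The rest of the argument is unchanged.
\end{proof}

\subsection{On the degree of unsolvability}\label{sec:degree}

It remains to check that Condition~(b) of Lemma~\ref{lem:repair} is arithmetical in a suitable code of $\cI$.

In the case of measure, a \emph{code} is a sequence $(\cI_n)_{n \in \Nat}$ of interpretations by finite unions of boxes such that, for all $Q$ and $m$, the sets $Q^{\cI_n} \cap [-m,m]^k$ form a Cauchy sequence for the distance $\lambda(A \sd B)$.
Being a code is an arithmetical property.
Every code converges in this sense to a measurable interpretation $\cI$, which is unique up to null sets, and every measurable interpretation has a code.
For a box $U$ and a surjective affine map $\ell$ there is a constant $\kappa$ such that $\lambda(U \cap \ell^{-1}(A)) \leq \kappa \cdot \lambda(A \cap \ell(U))$ for all measurable $A$.
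Hence, for every obstruction,
\[ \lambda(V(\cI)) = \lim_{n} \lambda(V(\cI_n)) ~.\]
The set $V(\cI_n)$ is a bounded Boolean combination of rational half-spaces, so its volume is computable.
The statement that this limit is zero for all obstructions is thus arithmetical in $\varphi$ and the code.

In the case of category, we may assume that every $Q^\cI$ is open, and we code it by a possibly empty list of boxes whose union it is.
Then $V(\cI)$ is the intersection of an open and a closed set, and such a set is meager if and only if its interior is empty.
Hence, $V(\cI)$ is nonmeager if and only if some box $U' \subseteq U$ satisfies two conditions.
For every positive literal $Q(\ell(u))$ of the obstruction, $\ell(U')$ lies in one of the boxes listed for $Q$.
For every negative literal $\neg Q(\ell(u))$, it meets none of them.
This is again arithmetical.

By Lemma~\ref{lem:repair}, the sentence $\varphi$ has a measurable (Baire) model if and only if there exists a code with a certain arithmetical property.
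Both problems therefore lie in $\Sigma^1_1$.

For hardness, write a given $\Sigma^1_1$ statement as $G \neq \emptyset$ according to \ref{N1}, and apply Lemma~\ref{lem:selection} to $F := \Cantor \times G$.
If $G \neq \emptyset$, then $F$ has a constant selector and $\varphi_F$ has a Borel model.
If $G = \emptyset$, then $\varphi_F$ has neither a measurable nor a Baire model.
This proves our main result.

\begin{theorem}\label{thm:measurable}
The set of universal sentences of linear real arithmetic with uninterpreted predicate symbols that have a measurable model is $\Sigma^1_1$-complete.
The same holds for Baire models.
Both problems remain $\Sigma^1_1$-hard for satisfiable simple sentences.
\end{theorem}

\subsection{The classes defined by universal sentences}

Let $\varphi$ be a universal sentence with a distinguished unary symbol $P$, possibly among other predicate symbols.
The \emph{trace} of $\varphi$ is the class of all sets $A \subseteq [0,1)$ that differ by a null set from $P^\cI \cap [0,1)$ for some measurable model $\cI$ of $\varphi$.

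Fix an effective enumeration $B_0, B_1, \ldots$ of the finite unions of dyadic intervals $[j2^{-m}, (j+1)2^{-m})$ in $[0,1)$.
A \emph{name} of a measurable set $A \subseteq [0,1)$ is a sequence $\nu \in \Nat^\Nat$ with $\lambda(A \sd B_{\nu(n)}) \leq 4^{-n}$ for all $n$.
Every measurable set has a name, and a name determines the set up to a null set.
We call a class of measurable sets $\Sigma^1_1$ if the set of all names of its members is $\Sigma^1_1$.
The sets of irrational measure form such a class, and so do the sets that are almost equal to an open set.

\begin{theorem}\label{thm:trace}
Let $\cK$ be a class of measurable subsets of $[0,1)$ that is closed under changes on null sets. The following are equivalent, and the translations are effective.
\begin{enumerate}[label=(\alph*)]
\item $\cK$ is $\Sigma^1_1$.
\item $\cK$ is the trace of a simple sentence.
\item $\cK$ is the trace of a universal sentence.
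\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (b) implies (c).
Assume (c).
By Lemma~\ref{lem:repair}, a sequence $\nu$ names a member of $\cK$ if and only if there is a code $(\cI_j)_{j \in \Nat}$ whose limit satisfies Condition~(b) of that lemma and for which
\[ \lim_j \lambda\bigl( (P^{\cI_j} \cap [0,1)) \sd B_{\nu(n)} \bigr) \leq 4^{-n} \qquad \text{for all } n ~.\]
By Section~\ref{sec:degree}, this is a $\Sigma^1_1$ condition. So (a) holds.

Now assume (a).
We store a name $\nu$ as $1^{\nu(0)} 0\, 1^{\nu(1)} 0 \ldots$ in the even positions of a sequence $w$.
The odd positions hold a witness for the $\Sigma^1_1$ condition and the witness from \ref{N3}.
This gives a set $G = \{w \mid \forall k \exists n.\, R(k,w|n)\}$, with $R$ as in \ref{N4}, such that the even parts of its elements are exactly the stored names of members of $\cK$.
For an arbitrary $w$ whose even part contains at least $n+1$ zeros, the number $\nu(n)$ can be read from a finite prefix, and we put $B^w_n := B_{\nu(n)}$.
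For other $w$ we leave $B^w_n$ undefined.

We use the labels $A := \Lambda_0$, $E$, $W_i$, and $C_k$, and require for all $i,k,n$ and $z \in Z$
\begin{align}
& z \notin \partial_n W_i ~, \label{t:inv}\\
& \neg R(k,\, W(z)|n) \;\Longrightarrow\; z \in \partial_n C_k ~, \label{t:flip}\\
& B^{W(z)}_n \text{ is defined and } z \in A \sd B^{W(z)}_n \;\Longrightarrow\; z \in \partial_n E ~. \label{t:approx}
\end{align}
Whenever one of the premises holds, this is witnessed by finitely many digits and labels of $z$.
We thus have an enumerable set of rules.
By Lemma~\ref{lem:simulation}, it suffices to show that the sets $A$ in measurable solutions are exactly the members of $\cK$.

Take a measurable solution.
By (\ref{t:inv}) and the zero-one law, $W$ is almost everywhere equal to a constant $w$.
If $w \notin G$, then (\ref{t:flip}) makes $\bigcap_n \partial_n C_k$ conull for some $k$, contrary to Lemma~\ref{lem:parity}(b).
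So $w$ stores a name of some $A' \in \cK$.
By (\ref{t:approx}) and Lemma~\ref{lem:parity}(b),
\[ \lambda(A \sd B^w_n) \;\leq\; \lambda(\partial_n E) \;\longrightarrow\; 0 ~.\]
Hence, $A \sd A'$ is null and $A \in \cK$.

Conversely, let $A \in \cK$ and choose $w \in G$ that stores a name of $A$.
Let $W$ be constantly $w$.
Let $C_k(z)$ be the parity of $z|n_k$, where $n_k$ is the least $n$ with $R(k,w|n)$.
This satisfies (\ref{t:inv}) and (\ref{t:flip}).
To define $E$, let $A_n$ be the set of all points that agree with some point of $A \sd B^w_n$ in all digits after position $n$.
It is measurable, and $\lambda(A_n) \leq 2^{n+1} 4^{-n}$.
By the Borel--Cantelli lemma, the set $Y$ of points that lie in infinitely many $A_n$ is null.
For $z \notin Y$ let $h(z)$ be the largest $n$ with $z \in A_n$, or $0$ if there is none. Put
\[ E(z) := \begin{cases} \bigl(z(0) + \ldots + z(h(z))\bigr) \bmod 2 & \text{if } z \notin Y, \\ \pi(z) & \text{if } z \in Y. \end{cases} \]
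This function is measurable.
Suppose $z \in A \sd B^w_n$.
Then $z$ and $z^{(n)}$ both lie in $A_n$, and they lie in the same sets $A_j$ for $j \geq n$.
So either both belong to $Y$, or neither does and $h(z) = h(z^{(n)}) \geq n$.
In both cases $z \in \partial_n E$, which is (\ref{t:approx}).
\end{proof}

\section{Borel predicates lead to $\Sigma^1_2$-completeness}\label{sec:borel}

The repair in Lemma~\ref{lem:repair} need not produce Borel sets, and Borel models are indeed harder to recognize.
By Lemma~\ref{lem:selection}(c), their existence is at least as hard as that of Borel selectors.
Adams and Kechris \cite{AK} determined the complexity of the latter problem for arbitrary closed subsets of $\Nat^\Nat \times \Nat^\Nat$ (see also Corollary~3.2 in \cite{TV}).
Since we need a computable reduction without real parameters, we include a proof of the following version.

\begin{lemma}\label{lem:trees}
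From a $\Sigma^1_2$ statement $\sigma$ one can compute a definition of an arithmetical set $F \subseteq \Cantor \times \Cantor$, all of whose sections $F_\xi$ are nonempty, such that $F$ has a Borel selector if and only if $\sigma$ is true.
\end{lemma}
\begin{proof}
Trees are nonempty prefix-closed sets of finite sequences of natural numbers.
A \emph{morphism} $h : S \to T$ maps the root to the root and the children of each node $s$ to children of $h(s)$.
It maps infinite branches to infinite branches.
We read every $\xi \in \Cantor$ as a pair of trees $(S_0,S_1)$: it describes two sets of finite sequences, and in each of them we add the root and keep the sequences all of whose prefixes are present.

Write $\sigma$ as in \ref{N2}.
Let $(\xi,w) \in F$ if $w$ codes a triple $(i,a,h)$, where $i \in \{0,1\}$, $a \in \Cantor$, and $h$ is the graph of
\[ \text{a morphism } S_{1-i} \to S_i \qquad\text{or}\qquad \text{a morphism } T_a \to S_i ~.\]
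This condition is arithmetical.

Let $\rk_T(s)$ be the usual rank of a node, with the value $\infty$ if $s$ lies on an infinite branch, and let $\rk(T)$ be the rank of the root.
For every ordinal $\beta$,
\begin{equation}\label{eq:rank}
\rk_T(s) \geq \beta \quad\Longleftrightarrow\quad \text{for every $\gamma < \beta$ some child $t$ of $s$ has $\rk_T(t) \geq \gamma$.}
\end{equation}
If $S$ is well founded and $\rk(S) \leq \rk(T)$, then (\ref{eq:rank}) yields a \emph{canonical} morphism $S \to T$: send each child $t$ of $s$ to the first child of $h(s)$ whose rank is at least $\rk_S(t)$.
If $T$ is ill founded, then every tree maps into an infinite branch of $T$.
So one of $S_0, S_1$ always maps to the other, and all sections of $F$ are nonempty.

Suppose $\sigma$ is true.
Fix $a$ such that $T_a$ is well founded, and a countable ordinal $\alpha > \rk(T_a)$.
By (\ref{eq:rank}) and induction, the condition ``$s \in T$ and $\rk_T(s) \geq \beta$'' is Borel in $T$ for every $\beta \leq \alpha$.
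Hence, the canonical morphism is a Borel function of $(S,T)$ on the Borel set of pairs with $\rk(S) < \alpha$ and $\rk(S) \leq \rk(T)$.
If both $S_0$ and $S_1$ have rank at least $\alpha$, select $(0,a,h)$ with the canonical $h : T_a \to S_0$.
Otherwise, take the least $i$ with $\rk(S_{1-i}) < \alpha$ and $\rk(S_{1-i}) \leq \rk(S_i)$, and select $(i,a,h)$ with the canonical $h : S_{1-i} \to S_i$.
This is a Borel selector.

Suppose $\sigma$ is false, so that all $T_a$ are ill founded.
By Proposition~\ref{prop:facts}\ref{F5}, there are disjoint sets $K_0, K_1 \subseteq \Nat^\Nat$ that no Borel set separates, and continuous maps $y \mapsto S_j(y)$ such that $S_j(y)$ is well founded exactly for $y \in K_j$.
For $y \in K_0$, neither $S_1(y)$ nor any $T_a$ maps to $S_0(y)$.
Any selector must therefore choose $i = 1$ at the pair $(S_0(y), S_1(y))$.
For $y \in K_1$ it must choose $i = 0$.
A Borel selector would thus give a Borel set separating $K_0$ from $K_1$.
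\end{proof}

Lemmas~\ref{lem:selection} and \ref{lem:trees} show that the existence of a Borel model is $\Sigma^1_2$-hard.
Since all sections of $F$ are nonempty, the sentences produced have both measurable and Baire models.

For the upper bound, recall that the set of Borel codes is $\Pi^1_1$, and that membership and nonmembership in the coded set are $\Pi^1_1$ relations (Chapter~25 in \cite{Jech}).
After bringing $\theta$ into negation normal form, the statement that given sequences are Borel codes and define a model of $\forall \bar x.\, \theta$ is therefore $\Pi^1_1$.
The existence of such sequences is $\Sigma^1_2$.

\begin{theorem}\label{thm:borel}
The set of universal sentences of linear real arithmetic with uninterpreted predicate symbols that have a Borel model is $\Sigma^1_2$-complete.
The problem remains $\Sigma^1_2$-hard for simple sentences that have both a measurable and a Baire model.
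\end{theorem}

Every Borel model is measurable and Baire.
Apart from this, the answers to the three problems can be prescribed independently.

\begin{theorem}\label{thm:independent}
From $\Sigma^1_1$ statements $\sigma_1, \sigma_2$ and a $\Sigma^1_2$ statement $\sigma_3$ one can compute a satisfiable simple sentence that has a measurable model if and only if $\sigma_1$ holds, a Baire model if and only if $\sigma_2$ holds, and a Borel model if and only if all three statements hold.
\end{theorem}
\begin{proof}
Let $G_1, G_2$ correspond to $\sigma_1, \sigma_2$ as in \ref{N1}, and let $F'$ correspond to $\sigma_3$ as in Lemma~\ref{lem:trees}.
The set $H$ of sequences in which the frequency of ones tends to $1/2$ is arithmetical, conull, and meager.
Apply Lemma~\ref{lem:selection} to
\[ F := \bigl\{ (\xi, \tup{w,w'}) \bigm| (\xi \in H \rightarrow w \in G_1) \;\wedge\; (\xi \notin H \rightarrow w \in G_2) \;\wedge\; (\xi,w') \in F' \bigr\} ~.\]
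The sections over $H$ are nonempty if and only if $\sigma_1$ holds, and the other sections are nonempty if and only if $\sigma_2$ holds.
If both statements hold, then $F$ has a Borel selector exactly when $F'$ has one.
\end{proof}

Table~\ref{table} summarizes the situation.
Its upper left entry is from \cite{HVW}.
Hardness in the entry below it follows from Lemma~\ref{lem:simulation}, applied to a procedure that enumerates the empty pattern if a given Turing machine halts and enumerates nothing otherwise.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|cccc}
 & arbitrary & measurable & Baire & Borel \\ \hline
 & & & & \\[-2ex]
universal sentences & $\Pi^0_1$-complete & $\Sigma^1_1$-complete & $\Sigma^1_1$-complete & $\Sigma^1_2$-complete \\[0.5ex]
simple sentences & $\Pi^0_1$-complete & $\Sigma^1_1$-complete & $\Sigma^1_1$-complete & $\Sigma^1_2$-complete
\end{tabular}
\end{center}
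\caption{Satisfiability over the reals, according to the sets that may interpret the predicate symbols.}
\label{table}
\end{table}

\section{On the relevance to automated reasoning}\label{sec:relevance}

\subsection{Refutational completeness and the axiom of choice}\label{sec:choice}

In the reduction for Theorem~\ref{thm:measurable}, positive instances have a Borel model, while negative instances have neither a measurable nor a Baire model.
The lower bound is therefore insensitive to the precise notion of regularity.

\begin{proposition}\label{prop:calculus}
Let $\mathcal{C}$ be a class of sets of reals that contains all Borel sets and each of whose members is measurable or has the Baire property.
The set of simple sentences with a model in $\mathcal{C}$ is $\Sigma^1_1$-hard.
In particular, no calculus with recursively enumerable proofs refutes exactly the simple sentences that have no model in $\mathcal{C}$.
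\end{proposition}

For arbitrary predicates such a calculus does exist \cite{BGW, HVW}.
Its completeness with respect to the standard reals must consequently depend on irregular sets.
We can make this precise in terms of the axiom of dependent choice (DC).

\begin{proposition}
If ZF is consistent, then ZF\,+\,DC does not prove that the simple sentences that are unsatisfiable over $\Real$ form a recursively enumerable set. The same holds for universal sentences.
\end{proposition}
\begin{proof}
Shelah \cite{Shelah84} proved that if ZF is consistent, then so is ZF\,+\,DC together with the statement that every set of reals has the Baire property.
We argue in this theory and consider the sentence $\varphi_F$ for $F = \Cantor \times G$.
If $G \neq \emptyset$, the proof of Lemma~\ref{lem:selection} builds a model from a constant selector on $D = \Cantor$, without using $\pi$.
If $G = \emptyset$, it shows that there is no Baire model, and hence no model at all.
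This direction uses Lemma~\ref{lem:simulation}, the topological zero-one law, the Kuratowski--Ulam theorem, and Lemma~\ref{lem:parity}(c), all of which are provable in ZF\,+\,DC.
Ordinary satisfiability of simple sentences is thus $\Sigma^1_1$-hard in this theory, and neither set of unsatisfiable sentences is recursively enumerable.
\end{proof}

\subsection{Fragments in which regularity makes no difference}

Our encoding uses clauses with several positive $P$-literals, and it uses the term $2x$.
Neither feature can be removed.

\begin{proposition}
A satisfiable universal sentence has a Borel model in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Its matrix is a conjunction of clauses, each with at most one positive uninterpreted literal.
\item It is simple and contains no atom $P(2x+b)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Start with empty predicates and repeatedly add all tuples that are demanded by the clauses with a positive uninterpreted literal.
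By quantifier elimination, every stage consists of finite Boolean combinations of half-spaces.
The union of the countably many stages is Borel and satisfies these clauses.
It is contained in every model, so it also satisfies the remaining clauses.

(b) If $P$ is a model, then so is $P' := \{x \mid \lfloor x \rfloor \in P\}$.
Indeed, every atom has the same truth value at $x$ under $P'$ as at $\lfloor x \rfloor$ under $P$.
\end{proof}

\section{Conclusion}

We have determined how hard it is to tell whether a universal sentence of linear real arithmetic with uninterpreted predicates has a well-behaved model.
The problem is $\Sigma^1_1$-complete for measurable and for Baire models, and $\Sigma^1_2$-complete for Borel models, whereas it is $\Pi^0_1$-complete for arbitrary models.
One variable and one unary predicate suffice for all lower bounds.
They also suffice to obtain every $\Sigma^1_1$ class of measurable subsets of the unit interval as a trace, and no universal sentence has a more complicated trace.
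The gap between universal and $\forall\exists$ sentences found in \cite{HVW}, with complete calculi on one side and $\Sigma^1_1$-hardness on the other, thus depends over the reals on admitting nonmeasurable predicates.

Our encoding uses the whole nonnegative half-line and the comparisons $x<0$ and $x<1$.
We do not know whether the lower bounds for one variable survive if the predicate is confined to a bounded interval, or if comparisons are forbidden altogether.

\end{document}
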